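# Distance Tariffs in Public Transport: A Sharp Bound on the Pareto Front and a Near-Quadratic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine distance tariff charges a base amount plus a price per kilometer. Schiewe, Schöbel and Urban studied how such tariffs trade revenue against ridership. For $n$ demand groups, they showed that there are $\mathcal O(n^2)$ non-dominated points and computed them in time $\mathcal O(n^3)$. As in their algorithm, we take travel distances to be positive. We prove that the largest possible number of non-dominated points is exactly $\binom{n-1}{2}+3$ for every $n\ge3$. For a fixed number $r\ge 2$ of distinct distances, it is $(1-1/r)\,n^2/2+\mathcal O(n)$. We compute the whole front in time $\mathcal O(n^2\log n)$, and in time $\mathcal O(n^2)$ if the total demand is polynomial in $n$. The latter bound is worst-case optimal, already for two origin-destination pairs. Finally, we show that deciding whether the front has more than one point is at least as hard as detecting arithmetic progressions.

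**2012 ACM Subject Classification** Applied computing → Transportation

**Keywords and phrases** Public transport, distance tariff, Pareto front, segment arrangement, algorithm

## 1 Introduction

A public transport operator who sets fares has to balance income against ridership. Cheap tickets win travelers who would otherwise use another mode, but they also reduce the payments of those who travel anyway. The Pareto front of the two objectives lists all reasonable compromises. It is therefore natural to ask how long this list can be and how quickly it can be produced.

In this paper, we study both questions for affine distance tariffs. The demand consists of $n$ groups, each of which travels if its fare is at most its willingness to pay.

**Related Literature.** The model is due to Schiewe, Schöbel and Urban [12], who treat further aspects of distance tariffs in [13]. They give a set of at most $\binom n2+2n$ candidate tariffs [12, Theorem 11] and conclude that the front has $\mathcal O(n^2)$ points [12, Corollary 12]. Their main theorem computes the front in time $\mathcal O(n^3)$ [12, Theorem 13]. They prove no lower bounds.

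In economics, affine tariffs are called two-part tariffs. For the single objective of revenue, Balcan, Prasad and Sandholm [3] give an algorithm that is cubic in the number of buyers. Balcan, Seiler and Sharma [4] make this dependence quadratic. They enumerate the regions of the price plane on which the revenue is linear, at constant cost per region after sorting. Their work is the closest to our algorithm, but its subject is not the Pareto front. With only two distinct distances, the problem is related to Pareto sums [9], for which quadratic output size is a familiar phenomenon.

**Contribution.** First, we determine the maximum size of the front exactly: it is $\binom{n-1}2+3$ for $n\ge3$ (Theorem 11). In particular, all but $\mathcal O(n)$ of the $\binom n2+2n$ candidates can yield different non-dominated points. We also find the leading term for each fixed number of distances (Theorem 12).

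Second, we lower the running time from $\mathcal O(n^3)$ to $\mathcal O(n^2\log n)$ for arbitrary demand, and to the optimal $\mathcal O(n^2)$ for polynomially bounded demand (Theorem 13). The algorithm combines the geometric view of [4] with standard tools, and its optimality follows from our lower bounds on the size of the front.

Third, we show that a truly subquadratic algorithm for small fronts would also be one for detecting arithmetic progressions (Theorem 15).

## 2 Problem Formulation

We number the demand groups of all origin-destination (OD) pairs by $[n]:=\{1,\dots,n\}$, so $n=\sum_{d\in D}G_d$ in the notation of [12]. Group $i$ has a distance $l_i>0$, a willingness to pay $w_i>0$ and a size $t_i\in\mathbb N_{\ge1}$. Positive distances are also needed in [12, Algorithm 2], which divides by them. Any list of such triples can be realized in a star network. We write $t(S):=\sum_{i\in S}t_i$ and call $T:=t([n])$ the *total demand*.

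▶ **Definition 1** (D-RPM [12]). *A* tariff *is a point $x=(f,p)\in Q:=\mathbb R_{\ge0}^2$. It charges group $i$ the price $\pi_i(x):=f+pl_i$ and* attracts *the set $S(x):=\{i:\pi_i(x)\le w_i\}$. The problem* D-RPM *is to maximize both*
$$\mathsf{rev}(x):=\sum_{i\in S(x)}t_i\,\pi_i(x)\qquad\text{and}\qquad \mathsf{pass}(x):=t(S(x)).$$

A tariff is *efficient* if no tariff is at least as good in both objectives and better in one. Its objective vector is then *non-dominated*. The non-dominated points form the *Pareto front*, whose size we denote by $K$.

▶ **Definition 2** (Candidates). *The segment $\sigma_i:=\{x\in Q:\pi_i(x)=w_i\}$ joins its* flat end *$(w_i,0)$ to its* proportional end *$(0,w_i/l_i)$. Groups $i$ and $j$* cross *if $\sigma_i\cap\sigma_j$ is a single point $v_{ij}$ in the interior of $Q$. The ends of the segments and the crossing points are the* candidates.

Let $X\le\binom n2$ be the number of crossing pairs. Groups of equal distance do not cross, and for $l_i<l_j$,
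$$i\text{ and }j\text{ cross}\iff w_i<w_j\ \text{ and }\ w_i/l_i>w_j/l_j. \tag{1}$$
For a non-empty set $S\subseteq[n]$, consider the linear program
$$R(S):=\max\Big\{\sum_{i\in S}t_i\pi_i(y): y\in Q,\ \pi_i(y)\le w_i\text{ for all }i\in S\Big\}. \tag{2}$$
The next lemma is a version of [12, Theorem 11] that keeps track of the attracted set.

▶ **Lemma 3.** *For every tariff $x$, some candidate $y$ is at least as good in both objectives. If $x$ is efficient, then $S(x)\neq\emptyset$, $\mathsf{rev}(x)=R(S(x))$, and $y$ can be chosen with $S(y)=S(x)$.*

**Proof.** If $S:=S(x)$ is empty, every candidate dominates $x$. Otherwise, the feasible region of (2) is a bounded polygon and $R(S)>0$. The maximum is thus attained at a vertex $y\ne(0,0)$, and every such vertex is a candidate. We have $S(y)\supseteq S$ and $\mathsf{rev}(y)\ge R(S)\ge\mathsf{rev}(x)$. If $x$ is efficient, equality holds throughout. ◀

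We call $S$ an *efficient set* if $S=S(x)$ for an efficient tariff $x$. By Lemma 3, it determines the non-dominated point $(R(S),t(S))$. Hence $K$ is at most the number of efficient sets, and $K\le 2n+X$.

## 3 Size of the Pareto Front

**General Position.** An instance is in *general position* if no two groups agree in $l_i$, in $w_i$ or in $w_i/l_i$, and no point lies on three segments.

▶ **Lemma 4.** *For every instance, there is an instance in general position with the same number of groups and at least as many non-dominated points.*

**Proof.** For each value $\tau$ of $t(S)$ with $S\neq\emptyset$, let $R_\tau:=\max\{R(S):t(S)=\tau\}$. Every objective vector is componentwise at most some $(R_\tau,\tau)$, and every $(R_\tau,\tau)$ is componentwise at most some objective vector. So $K$ is the number of values $\tau$ with $R_\tau>R_{\tau'}$ for all $\tau'>\tau$.

Suppose that all $l_i$ and $w_i$ change by factors in $[1/c,c]$. If $y$ was feasible in (2), then $y/c^2$ is feasible afterwards, and the same holds in the other direction. Thus $R(S)$ changes by a factor in $[c^{-3},c^3]$. For $c$ close to $1$, all the strict inequalities above survive. Instances in general position are dense, which proves the claim. ◀

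**Upper Bound.** Up to and including the proof of Theorem 9, we assume general position. Group $j$ *covers* group $i$ if $w_j>w_i$ and $w_j/l_j>w_i/l_i$. In that case, $j$ is attracted everywhere on $\sigma_i$, and $i$ is attracted nowhere on $\sigma_j$. Let $N_i$ be the set of groups that cover $i$. By (1), either two groups cross or one covers the other, so
$$X+\sum_{i=1}^n|N_i|=\binom n2. \tag{3}$$

We orient $\sigma_i$ from its flat end to its proportional end. Along this segment,
$$w_j-\pi_j(f,p)=w_j-w_i-p\,(l_j-l_i). \tag{4}$$
The *word* of $i$ has one letter for each crossing point on $\sigma_i$, in the order of traversal:

- The letter of $v_{ij}$ is $+$ if $l_j<l_i$. Then $j$ is attracted exactly at $v_{ij}$ and after it.
- The letter of $v_{ij}$ is $-$ if $l_j>l_i$. Then $j$ is attracted exactly at $v_{ij}$ and before it.

Let $\alpha_i$ be the number of times that a $+$ is immediately followed by a $-$ in this word.

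We call the sets $S(v_{ij})$ *crossing sets*, and we let $Z$ be the number of distinct crossing sets that are not efficient. By Lemma 3, every efficient set that is not a crossing set equals $S(y)$ for an efficient end $y$ of some segment. We *select* one such end for each of these sets. Let $\beta_i$ be the number of selected ends of $\sigma_i$, and put
$$c_i:=|N_i|+\alpha_i-\beta_i .$$

▶ **Lemma 5.** *It holds that $K\le\binom n2-Z-\sum_{i=1}^n c_i$.*

**Proof.** Two consecutive crossing points with letters $+,-$ attract the same set. For each such occurrence, mark the first point. A crossing point has the letter $+$ on only one of its two segments, so exactly $\sum_i\alpha_i$ points are marked.

Each marked point attracts the same set as a crossing point with larger $p$. Repeating this step leads to an unmarked point. Hence there are at most $X-\sum_i\alpha_i$ crossing sets, and
$$K\le X-\sum_i\alpha_i-Z+\sum_i\beta_i.$$
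Now apply (3). ◀

▶ **Lemma 6.** *Let $i\in[n]$.*

(a) *If the flat end $y$ of $\sigma_i$ is selected, the word of $i$ does not begin with $-$. Moreover, $S(y)=\{i\}$ or some $j\in N_i$ has $l_j<l_i$.*

(b) *If the proportional end $y$ of $\sigma_i$ is selected, the word of $i$ does not end with $+$. Moreover, $S(y)=\{i\}$ or some $j\in N_i$ has $l_j>l_i$.*

(c) *If the word of $i$ is empty, at most one end of $\sigma_i$ is selected.*

**Proof.** (a) If the word began with $-$, the first crossing point would attract $S(y)$. This is impossible, since $S(y)$ is not a crossing set.

By Lemma 3, $y$ is optimal in (2) for $S=S(y)$. Group $i$ is the only group whose constraint is tight at $y$, so a short move along $\sigma_i$ is feasible. It changes the objective at the rate $\sum_{j\in S}t_j(l_j-l_i)$ per unit of $p$, and this rate must be non-positive. If $S\ne\{i\}$, some $j\in S$ therefore has $l_j<l_i$. Since $w_j>w_i$, this group covers $i$.

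(b) The argument is symmetric. The rate must now be non-negative. If $S\ne\{i\}$, some $j$ has $l_j>l_i$ and $w_j/l_j>w_i/l_i$, and hence covers $i$.

(c) Both ends attract the same set $\{i\}\cup N_i$. ◀

A group $i$ is *exposed* if $S(x)=\{i\}$ for some $x\in\sigma_i$. It is *exceptional* if it is not exposed and $c_i=0$.

▶ **Lemma 7.** *Every group $i$ that is not exposed has $c_i\ge0$. If $i$ is exceptional, then $N_i=\{u\}$, the set $\{i,u\}$ is efficient, and $u$ maximizes $w_j$ or $w_j/l_j$ over all groups $j$. There are at most two exceptional groups.*

**Proof.** If $i$ is not exposed, Lemma 6(a) and (b) give $\beta_i\le|N_i|$. So $c_i\ge\alpha_i\ge0$.

Let $c_i=0$. Then $\beta_i=|N_i|$ and $\alpha_i=0$, so in the word of $i$ every $-$ precedes every $+$. The points of $\sigma_i$ that lie after all letters $-$ and before all letters $+$ attract exactly $\{i\}\cup N_i$. As $i$ is not exposed, $N_i\neq\emptyset$.

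By Lemma 6, a selected flat end implies that there is no $-$, and a selected proportional end implies that there is no $+$. By Lemma 6(c), only one end can thus be selected. It follows that $\beta_i=|N_i|=1$, say $N_i=\{u\}$, and that the selected end attracts $\{i,u\}$.

If it is the flat end, then $u$ has the largest and $i$ the second largest value of $w_j$. If it is the proportional end, the same holds for $w_j/l_j$. This leaves at most two choices for $i$. ◀

Let $u_1,\dots,u_h$ be the exposed groups in order of increasing distance.

▶ **Lemma 8.** *The exposed groups have the following properties.*

(a) *No exposed group is covered, so any two of them cross. We have $h\geq 1$, and over all groups $j$, group $u_h$ maximizes $w_j$ and group $u_1$ maximizes $w_j/l_j$.*

(b) *If $a<k<b$, then $u_k\in S(v_{u_au_b})$.*

(c) *For $k\in[h-1]$, we have $S(v_{u_ku_{k+1}})=\{u_k,u_{k+1}\}$.*

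**Proof.** (a) A group covering $u_k$ would be attracted on all of $\sigma_{u_k}$. By (1), $w_{u_k}$ increases with $k$ and $w_{u_k}/l_{u_k}$ decreases. The maximizers of $w_j$ and $w_j/l_j$ are exposed by their flat and proportional ends, respectively.

(b) Take $x\in\sigma_{u_k}$ with $S(x)=\{u_k\}$. It charges both $u_a$ and $u_b$ more than $v_{u_au_b}$ does. Prices are affine in the distance, so $\pi_{u_k}(v_{u_au_b})<\pi_{u_k}(x)=w_{u_k}$.

(c) Take $x$ as in (b). On $\sigma_{u_k}$, all letters $-$ lie before $x$ and all letters $+$ lie after $x$. Group $u_{k+1}$ contributes a $-$. If $v_{u_kj}$ is the last $-$, then $S(v_{u_kj})=\{u_k,j\}$. On $\sigma_j$, this point has the letter $+$, so the points just before it attract only $j$. Hence $j=u_b$ for some $b>k$, and (b) forces $b=k+1$. ◀

▶ **Theorem 9.** *Every instance of* D-RPM *with $n$ groups has at most $\binom{n-1}2+3$ non-dominated points.*

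**Proof.** By Lemmas 4 and 5, it suffices to show $Z+\sum_ic_i\ge n-4$ in general position. Let $e\le2$ be the number of exceptional groups. By Lemma 7, the groups that are not exposed contribute at least $n-h-e$ to $\sum_i c_i$.

For an exposed group $i$, we have $N_i=\emptyset$. By Lemma 6, every selected end of $\sigma_i$ then attracts $\{i\}$. Hence $c_i\ge-1$, and $c_i\ge0$ unless $\{i\}$ is efficient. If $h=1$, we obtain $\sum_ic_i\ge(n-3)-1$, as required.

Now let $h\ge2$ and put $\rho_i:=t_iw_i$. A tariff that attracts exactly $S$ earns at most $\sum_{i\in S}\rho_i$, while a crossing point $v_{ij}$ earns at least $\rho_i+\rho_j$. Every exposed group crosses another one, so no set $\{u_k\}$ is efficient. Therefore
$$\sum_i c_i\ge n-h-e. \tag{5}$$

Choose $z\in[h]$ with $\rho_{u_z}$ maximal. By Lemma 8(c), the $h-1$ sets $\{u_k,u_{k+1}\}$ are crossing sets. If $k+1<z$, then $v_{u_ku_z}$ attracts $u_k$, $u_{k+1}$ and $u_z$ by Lemma 8(b), and it earns at least $\rho_{u_k}+\rho_{u_{k+1}}$. So $\{u_k,u_{k+1}\}$ is not efficient. For $k>z$, the same follows from $v_{u_zu_{k+1}}$. Thus
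$$Z\ge h-3,\qquad\text{and}\qquad Z\ge h-2\ \text{ if }z\in\{1,h\}. \tag{6}$$
If $e=0$, then (5) and (6) give $Z+\sum_ic_i\ge n-3$.

Otherwise, let $i$ be exceptional with $N_i=\{u\}$. Lemmas 7 and 8(a) show that $u\in\{u_1,u_h\}$. Suppose that $u\ne u_z$. Then neither of $i$ and $u_z$ covers the other, so they cross. Their crossing point attracts $i$, $u_z$ and $u$, and it earns at least $\rho_i+\rho_{u_z}\ge\rho_i+\rho_u$. This contradicts the efficiency of $\{i,u\}$. Hence $z\in\{1,h\}$, and
$$Z+\sum_ic_i\ge(h-2)+(n-h-2)=n-4 .$$
◀

**Lower Bounds.** For $m\ge2$, $\lambda\in\{1,\frac32\}$ and an integer $\Lambda\geq 3$, let $I(m,\lambda)$ be the following instance with groups $0,1,\dots,m$:
$$l_i=\Lambda^i,\qquad w_i=i,\qquad t_i=(m+1)^{m-i}\qquad\text{for } i\in[m],$$
$$l_0=\lambda\Lambda,\qquad w_0=m+1,\qquad t_0=H:=3m\,(t_1+\dots+t_m).$$
Group $0$ can be thought of as a large group of captive passengers. For $1\le i\le j\le m$, let $S_{ij}:=\{0\}\cup\{i,\dots,j\}$.

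▶ **Lemma 10.** *Let $\Lambda$ be sufficiently large in terms of $m$. For all $1\le i<j\le m$, the tariff $v_{ij}$ attracts $S_{ij}$ and is efficient in $I(m,\lambda)$. The instance $I(m,\frac32)$ has $\binom m2+3$ non-dominated points.*

**Proof.** Group $0$ covers all other groups, and these cross pairwise by (1). For $i<j$,
$$\pi_k(v_{ij})=i+(j-i)\,\frac{l_k-l_i}{l_j-l_i}. \tag{7}$$
This price equals $w_k$ for $k\in\{i,j\}$. As $\Lambda\to\infty$, it tends to $i$ for $0\le k<j$ and to infinity for $k>j$. For large $\Lambda$, we thus have $S(v_{ij})=S_{ij}$. With $\bar R_{ij}:=i\,t(S_{ij})+(j-i)t_j$, the complete list of candidates is as follows.

| Candidate | Attracted set | Revenue as $\Lambda\to\infty$ |
|---|---|---|
| $v_{ij}$, $1\le i<j\le m$ | $S_{ij}$ | $\bar R_{ij}$ |
| flat end of $\sigma_m$ | $S_{mm}$ | $\bar R_{mm}$ |
| proportional end of $\sigma_1$ | $S_{11}$ | $\lambda H+t_1$ |
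| ends of $\sigma_0$ | $\{0\}$ | $(m+1)H$ |
| flat end of $\sigma_i$, $1\le i<m$ | $S_{im}$ | $i\,t(S_{im})<\bar R_{im}$ |
| proportional end of $\sigma_j$, $j\ge2$ | $S_{1j}$ | $j\,t_j<\bar R_{1j}$ |

For large $\Lambda$, the last two rows are dominated by the first. Since $t_i>\sum_{k>i}t_k$, the number of passengers strictly decreases along the following list of the remaining sets:
$$S_{1m},\dots,S_{12},\ \ S_{11},\ \ S_{2m},\dots,S_{23},\ \ \dots,\ \ S_{m-1,m},\ \ S_{mm},\ \ \{0\}.$$
For $m=2$, the list is $S_{12},S_{11},S_{22},\{0\}$. For $i<j<m$, we have
$$\bar R_{ij}-\bar R_{i,j+1}=(j-i)t_j-(j+1)t_{j+1}>0.$$
The choice of $H$ gives $iH<\bar R_{ij}\le(i+\frac13)H$. So if we omit $S_{11}$, the limit revenues strictly increase along the list.

The revenue of $S_{11}$ is below $2H$, and hence below that of all later entries. By Lemma 3, every $v_{ij}$ is therefore efficient for large $\Lambda$. For $\lambda=\frac32$, the revenue of $S_{11}$ also exceeds $\frac43H$. The revenues then increase along the entire list, and all its $\binom m2+3$ entries are non-dominated. ◀

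Theorem 9 and Lemma 10 with $m=n-1$ yield the exact bound.

▶ **Theorem 11.** *For every $n\ge3$, the maximum number of non-dominated points of an instance of* D-RPM *with $n$ groups is $\binom{n-1}2+3$.*

The extremal instances use $n$ distances and exponentially large groups. With a fixed number of distances, polynomial demand suffices to attain the leading term. The construction uses the lexicographic scaling that is familiar from Pareto sums.

▶ **Theorem 12.** *Let $r\ge2$ be fixed. Every instance with at most $r$ distinct distances satisfies $K\le(1-\frac1r)\frac{n^2}2+2n$. Conversely, for every $s\ge1$, there is an instance with $r$ OD pairs, $n=rs+1$ groups, total demand $\mathcal O(n^{2r})$ and*
$$K\ge\binom r2s^2=\Big(1-\frac1r\Big)\frac{(n-1)^2}2 .$$

**Proof.** At most $(1-\frac1r)\frac{n^2}{2}$ pairs of groups have different distances. The upper bound thus follows from $K\le2n+X$.

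For the lower bound, start from $I(r,1)$ with a large fixed $\Lambda$. It has $r$ distances because $l_0=l_1$, and we use one OD pair per distance. We call its groups *base groups* and write $\mathsf{rev}_0$ for the revenue obtained from them.

*Constants.* For a pair $1\le i<j\le r$, use the affine coordinates $\xi:=w_i-\pi_i(y)$ and $\eta:=w_j-\pi_j(y)$ for a tariff $y$. Then
$$\sum_{k\in S_{ij}}t_k\pi_k(y)=\mathsf{rev}_0(v_{ij})-A\xi-B\eta,$$
where
$$A=\sum_{k\in S_{ij}}t_k\frac{l_j-l_k}{l_j-l_i},\qquad B=\sum_{k\in S_{ij}}t_k\frac{l_k-l_i}{l_j-l_i}.$$
Clearly $A>0$. Also $B>0$, since $B\to t_j$ as $\Lambda\to\infty$. Fix an integer $C$ with $1/C\le A,B\le C$ for all pairs. There is a constant $\gamma\in(0,1)$ such that the following holds for all pairs.

(i) If $y$ attracts at least $t(S_{ij})$ base passengers and $\mathsf{rev}_0(y)>\mathsf{rev}_0(v_{ij})-\gamma$, then its set of attracted base groups is $S_{ij}$.

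(ii) Every point $y$ with $0\le\xi,\eta\le\gamma$ lies in $Q$. For each base group $k\notin\{i,j\}$, the number $w_k-\pi_k(y)$ has the same sign as at $v_{ij}$ and absolute value greater than $\gamma$.

For (i), note that distinct sets of base groups have distinct total sizes. As $v_{ij}$ is efficient, each of the finitely many sets $S\ne S_{ij}$ with $t(S)\ge t(S_{ij})$ has $R(S)<\mathsf{rev}_0(v_{ij})$. Property (ii) follows from (7) by continuity.

*Construction.* Fix $\delta\le\gamma/(3C)$ with $1/\delta\in\mathbb N$, and put
$$\delta_k:=\frac{\delta}{(C^2s)^{k}},\qquad \varepsilon_k:=\frac{\delta_r}{rC\,s^{k}}\qquad\text{for }k\in[r].$$
For all $k\in[r]$ and $1\le a\le s-1$, add a *light group* with distance $l_k$, willingness to pay $w_k-a\delta_k$ and size $\varepsilon_k$. We allow fractional sizes for the moment. The light groups have total size below $\delta_r/(rC)<1$. Under every tariff, they pay less than $\delta_r/C$ in total.

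*Analysis.* Fix $i<j$. By (ii), a tariff with $0\le\xi,\eta\le\gamma$ has
$$\mathsf{pass}=\tau_{ij}+a'\varepsilon_i+b'\varepsilon_j. \tag{8}$$
Here $\tau_{ij}$ does not depend on the tariff, and $a',b'<s$ count the attracted light groups of distances $l_i$ and $l_j$. In particular, $\xi\ge a'\delta_i$ and $\eta\ge b'\delta_j$. The integer part of (8) is $t(S_{ij})$. Since $s\varepsilon_j\le\varepsilon_i$, the value (8) strictly increases in the lexicographic order of $(a',b')$.

For $a,b\in\{0,\dots,s-1\}$, let $x$ be the tariff with $(\xi,\eta)=(a\delta_i,b\delta_j)$. It has $(a',b')=(a,b)$. Over all choices of $i,j,a,b$, these tariffs have $\binom r2s^2$ different passenger numbers.

We claim that no tariff $y$ has $\mathsf{pass}(y)>\mathsf{pass}(x)$ and $\mathsf{rev}(y)\ge\mathsf{rev}(x)$. Such a tariff would attract at least $t(S_{ij})$ base passengers and satisfy
$$\mathsf{rev}_0(y)>\mathsf{rev}_0(x)-\delta_r/C\ge\mathsf{rev}_0(v_{ij})-3\delta .$$
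By (i), its attracted base groups form the set $S_{ij}$. Its coordinates therefore satisfy $\xi,\eta\ge0$ and
$$A\xi+B\eta<Aa\delta_i+Bb\delta_j+\delta_r/C\le3\delta. \tag{9}$$
Hence $\xi,\eta\le\gamma$, so (8) applies to $y$ with a pair $(a',b')$ that is lexicographically larger than $(a,b)$. Consider $\Delta:=A(\xi-a\delta_i)+B(\eta-b\delta_j)$. If $a'=a$, then $\Delta\ge B\delta_j\ge\delta_r/C$. If $a'>a$, then
$$\Delta\ge A\delta_i-B(s-1)\delta_j\ge Cs\delta_j-C(s-1)\delta_j\ge\delta_r/C .$$
Both cases contradict (9), which proves the claim.

An efficient tariff that is at least as good as $x$ thus has exactly $\mathsf{pass}(x)$ passengers, and so $K\ge\binom r2s^2$. Finally, multiply all sizes by the integer $1/\varepsilon_r=\mathcal O(s^{2r})$. This makes them integral and does not change $K$. ◀

## 4 Computation of the Pareto Front

We count arithmetic operations and comparisons at unit cost, and we allow the usual word operations on integers of $\mathcal O(\log n)$ bits.

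The cubic running time in [12] arises from evaluating each candidate separately. However, both objectives are determined by the two sums $\tau:=\sum_{j\in S(x)}t_j$ and $\mu:=\sum_{j\in S(x)}t_jl_j$, because
$$(\mathsf{rev}(x),\mathsf{pass}(x))=(f\tau+p\mu,\ \tau). \tag{10}$$
We update these sums while moving along each segment. To find the order of the crossing points, we use the theorem of Chazelle and Edelsbrunner [5]: the planar subdivision formed by $n$ segments with $k$ intersecting pairs can be constructed in time $\mathcal O(n\log n+k)$.

**Algorithm 1** Pareto front of D-RPM by segment traversal.

**Input:** Groups $(l_i,w_i,t_i)$ for $i\in[n]$
**Output:** All non-dominated points, each with an efficient tariff

1. Merge groups that agree in both $l_i$ and $w_i$.
2. Sort the groups by decreasing $w_i$, breaking ties by increasing $l_i$. Sort a second copy by decreasing $w_i/l_i$. Compute the prefix sums of $t_i$ and $t_il_i$ in both lists.
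3. Use the prefix sums to record both ends of every segment with their values (10).
4. For each $i$, list the groups that cross $i$ in the order of their crossing points on $\sigma_i$.
5. For each $i$, initialize $(\tau,\mu)$ with the prefix sums of the first list up to and including $i$. Then, for each distinct crossing point $v$ on $\sigma_i$, in order:
   - add $(t_j,t_jl_j)$ for all $j$ with $v_{ij}=v$ and $l_j<l_i$;
   - record $v$ with its value (10);
   - subtract $(t_j,t_jl_j)$ for all $j$ with $v_{ij}=v$ and $l_j>l_i$.
6. Sort the records by decreasing $\mathsf{pass}$. For each value of $\mathsf{pass}$, keep one record of largest revenue.
7. Return each record whose revenue exceeds that of all records before it.

▶ **Theorem 13.** *Algorithm 1 computes the Pareto front of* D-RPM *in time $\mathcal O((n+X)\log n)\subseteq\mathcal O(n^2\log n)$. If $T=\mathcal O(n^c)$ for a constant $c$, it runs in time*
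$$\mathcal O(n\log n+X)\subseteq\mathcal O(n^2).$$
*Every algorithm that lists the front needs time $\Omega(n^2)$ in the worst case, even for two OD pairs and $T=\mathcal O(n^4)$.*

**Proof.** We do not assume general position. Step 1 preserves both objectives. The flat end of $\sigma_i$ attracts $\{j:w_j\ge w_i\}$, and the proportional end attracts $\{j:w_j/l_j\ge w_i/l_i\}$. These sets are prefixes of the two lists, so step 3 is correct.

By (4), the set attracted on $\sigma_i$ just after the flat end is
$$\{j: w_j>w_i\}\cup\{j:w_j=w_i,\ l_j\le l_i\}.$$
This is the prefix used in step 5. In the relative interior of $\sigma_i$, the status of a group $j$ changes only at $v_{ij}$, in the direction given by (4), and $j$ is attracted at $v_{ij}$ itself. Hence every candidate is recorded with its correct value. Steps 6 and 7 extract the non-dominated records, which form the front by Lemma 3.

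Steps 1 to 3 take time $\mathcal O(n\log n)$. For step 4, we remove degeneracies symbolically [7]. We shorten every segment infinitesimally at both ends, and then perturb the endpoints by infinitesimals of higher order. Exactly the crossing pairs still intersect, and their order along each segment refines the original order. The lists can thus be read off the subdivision of [5] in time $\mathcal O(n\log n+X)$.

Step 5 handles each crossing pair twice, so there are at most $2n+2X$ records. Apart from sorting, steps 5 to 7 take time $\mathcal O(n+X)$. Sorting by comparisons takes time $\mathcal O((n+X)\log n)$. Only the integers $\mathsf{pass}\le T$ serve as keys. If $T=\mathcal O(n^c)$, radix sort with base $n$ therefore needs a constant number of passes and time $\mathcal O(n+X)$.

The lower bound is the output size in Theorem 12 for $r=2$. ◀

▶ **Remark 14.** If $T$ is not polynomially bounded but fits into a machine word, step 6 can use Han's algorithm [11], which sorts $k$ words in time $\mathcal O(k\log\log k)$. The total running time is then $\mathcal O(n\log n+X\log\log n)$.

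One may hope for a much faster algorithm when the front is small. We relate this question to the problem *Colorful-$k$-AP* [6]. Given sets $A_1,\dots,A_k\subseteq[M]$, it asks whether there are integers $a,d$ with $a+jd\in A_j$ for all $j\in[k]$. Viewing a progression as a line through $k$ rows of points is an idea of Gajentaan and Overmars [10] for $k=3$ and of Fischer [8] in general. We combine it with equal-revenue demand curves, a standard device in pricing.

▶ **Theorem 15.** *Let $k\ge3$ be fixed. From an instance of Colorful-$k$-AP, one can construct in time $\mathcal O(n\log n)$ an instance of* D-RPM *with $k$ OD pairs, $n=k+\sum_j|A_j|$ groups and integer data of size $\mathcal O(M^3)$, such that a progression exists if and only if $K\ge2$.*

**Proof.** OD pair $j\in[k]$ has distance $j$. Its values of the willingness to pay are $b_j:=(j+1)M$ and the numbers $b_j+2M+a$ for $a\in A_j$. All of them are at most $W:=(k+4)M$. Put $P:=3k^2W^3$. For each such value $w$, we prescribe the number $D_j(w)$ of people of OD pair $j$ who are willing to pay at least $w$:
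$$D_j(b_j):=\lceil (P-W)/b_j\rceil,\qquad D_j(w):=\lceil P/w\rceil\quad\text{for }w\ne b_j .$$
Two values $w<w'$ satisfy $(P-W)/w-P/w'\ge P/W^2-W\ge1$. So $D_j$ strictly decreases and defines positive integer group sizes.

Consider the price $\pi$ that a candidate charges OD pair $j$. It is a rational number with denominator at most $k$. There are three cases for the revenue from this OD pair.

- If $\pi=b_j$, the revenue lies in $[P-W,P)$.
- If $\pi$ is another value of OD pair $j$, the revenue lies in $[P,P+W)$.
- Otherwise, $\pi$ exceeds all values or is at least $1/k$ below the next one. The revenue is then at most $(1-\frac1{kW})(P+W)<P+W-3kW^2$.

The candidate $x_0:=(M,M)$ charges $b_j$ for every $j$. It attracts everybody, and it earns the most among the tariffs that do so. Hence it is efficient, and $K\ge2$ if and only if some tariff earns more. Moreover, $k(P-W)\le\mathsf{rev}(x_0)<kP$.

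If $a+jd\in A_j$ for all $j$, then $|d|<M$ and $a>-M$. So $(3M+a,\,M+d)$ is a tariff. It is in the second case for every $j$ and earns at least $kP$, which gives $K\ge2$.

Conversely, let $K\geq 2$. By Lemma 3, some candidate $(f,p)$ earns more than $x_0$. The third case cannot occur, because the total revenue would be below $k(P+W)-3kW^2\le k(P-W)$. The numbers $f+pj-b_j$ for $j\in[k]$ therefore form an arithmetic progression in $\{0\}\cup(2M,3M]$, and they are not all zero. If one of them were zero, the common difference would exceed $2M$ in absolute value. The $k\ge3$ terms would then span more than $4M$, which is impossible. Thus $f+pj-b_j-2M\in A_j$ for all $j$, and this is the required progression. ◀

Suppose that the front could be computed in time $\mathcal O(n^{2-\varepsilon}g(K))$ for some $\varepsilon\in(0,1)$ and some function $g$. Stopping the computation at its time bound for $K=1$ would solve Colorful-$k$-AP in time $\mathcal O(n^{2-\varepsilon})$ in the same model, for every fixed $k\geq 3$. Truly subquadratic algorithms were recently found for 3SUM [2] and for progressions in dense sets [1]. For $k\ge4$ and general polynomially bounded $M$, none is known [6].

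## 5 Discussion and Outlook

We have determined the exact worst-case size of the Pareto front for affine distance tariffs. For polynomially bounded demand, we have also settled the worst-case time needed to compute it. Our results are theoretical. The extremal instances are artificial, and we have not tested Algorithm 1 computationally.

For superpolynomial demand, a gap of at most a factor $\log n$ remains, caused only by sorting the passenger numbers. The recent quadratic-time method for sorting pairwise sums [14] does not apply directly, since our keys are sums over many groups. Further questions concern the largest front for tariffs with a price cap, as considered in [13], and for zone tariffs.
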